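\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Es}{\mathbf{E}}
\newcommand{\Ps}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hh}{\mathfrak{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\law}{\stackrel{\mathcal L}{\longrightarrow}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\title{Drift estimation with short filters for the discretely observed fractional Ornstein-Uhlenbeck process: sharp bounds and the exceptional value $H=3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper computes the asymptotic Fisher information on the drift $\lambda$ of $dY_t=-\lambda Y_tdt+\sigma dW^H_t$ carried by all generalized quadratic variations with filters of length at most $K+1$. The mesh $\Delta$ tends to $0$, the horizon $T=N\Delta$ tends to infinity, and $K$ may grow subject to $\log K=O(T^{1/4})$. The result bounds the risk of every measurable function of these variations. When $K\Delta\to0$, the information is of order $T$ for every $H$ except $H=\frac34$, where a logarithmic factor is lost. For fixed $K\geq4$, $N\Delta^4\to0$ and $\log N=o(T)$, an explicit estimator attains the optimal limit variance with $H$ and $\sigma$ unknown. It is the estimator of Brouste and Iacus for $H<\frac34$, and a new asymptotically Gaussian estimator with rate $\sqrt T$ for $H>\frac34$. For $H\neq\frac12$, the variations retain asymptotically all the information of the sample if and only if $K\Delta\to\infty$.
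\end{abstract}

\section{Introduction}

Consider an ergodic diffusion observed at the times $n\Delta$, $0\le n\le N$, where
$$\Delta\longrightarrow0\quad\mbox{and}\quad T=N\Delta\longrightarrow\infty .$$
By the Markov property, efficient estimators can be built from sums over pairs of consecutive observations (see \cite{gobet,kessler}). For the drift of the classical Ornstein-Uhlenbeck process, even the empirical second moment is enough.

The fractional Ornstein-Uhlenbeck process (fOU) solves
$$dY_t=-\lambda Y_tdt+\sigma dW_t^H,$$
where $W^H$ is a fractional Brownian motion with Hurst exponent $H\in(0,1)$. For $H\neq\frac12$ its likelihood involves all lags. From a continuous record, the maximum likelihood estimator of $\lambda$ has rate $\sqrt T$ and limit variance $2\lambda$ (see \cite{BK,CT,KLB}). The simpler estimator of Hu and Nualart \cite{HN} inverts the second moment.

For discrete observations, Brouste and Iacus \cite{BI} estimate $H$ and $\sigma$ by generalized quadratic variations \cite{IL} and substitute the results in the moment estimator. Their central limit theorem for $\lambda$ requires $\frac12<H<\frac34$. Hu, Nualart and Zhou \cite{HNZ} showed that the moment estimator has rate $\sqrt T$ for $H<\frac34$, rate $\sqrt{T/\log T}$ for $H=\frac34$, and rate $T^{2-2H}$ with a Rosenblatt limit for $H>\frac34$; see also \cite{WXY}. For a fixed mesh, there are moment methods \cite{EV,HH}, composite likelihoods \cite{BCC} and the exact likelihood \cite{TYZ}. In that setting, differencing the data removes the threshold $\frac34$ \cite{EV}. As the mesh shrinks, however, the leading term of a differenced variation no longer depends on $\lambda$.

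We ask how far the procedure of \cite{BI} can be improved with the same kind of statistics. We allow all filters of length at most $K+1$, of any order, and any measurable function of the resulting variations. Assume that $\log K=O(T^{1/4})$, which is no restriction for fixed $K$, and that the time span $K\Delta$ of the filters tends to $w\in[0,\infty]$. We find the Fisher information $\I_N$ on $\lambda$ to first order.
\begin{itemize}
\item If $w=0$ and $H<\frac34$, then $T/\I_N$ tends to the limit variance of the moment estimator. No other use of short filters does better, even when $H$ and $\sigma$ are known.
\item If $w=0$ and $H>\frac34$, then $\I_N$ is again of order $T$. When $N\Delta^4\to0$, comparing variations of orders one and two gives an estimator with rate $\sqrt T$ and the optimal limit variance, with $H$ and $\sigma$ unknown.
\item If $w=0$ and $H=\frac34$, the rate $\sqrt T$ is impossible, because
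$$\I_N\sim\frac{\pi T}{16\lambda}\left(\frac{9}{\log T}+\frac1{\log(1/(K\Delta))}\right).$$
\item If $w>0$, then $\I_N$ is of order $T$ for every $H$. For $H\ne\frac12$ and finite $w$, a positive fraction of the information is lost. This fraction is of order $1/(\lambda w)$ for large $w$.
\end{itemize}

The closest earlier bounds that we know concern sample covariances of Gaussian time series with short memory and a fixed time step \cite{KT,porat,PF}. Here the number of statistics may diverge, their covariance matrix degenerates, and some of them are not asymptotically Gaussian. As in Gobet \cite{gobet}, we write the score as a conditional expectation of a Skorokhod integral. The main step is then to construct a perturbation of the path that leaves all the variations exactly unchanged to first order.

Section \ref{sec:model} fixes the notation. Section \ref{sec:est} constructs the estimator, Section \ref{sec:low} proves the lower bound, and Section \ref{sec:num} gives numerical values of the constants.

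\section{Model specification}\label{sec:model}

Let $\lambda,\sigma>0$, $H\in(0,1)$, $y_0\in\R$ and
\begin{equation}\label{eq:model}
Y_t=y_0-\lambda\int_0^tY_udu+\sigma W^H_t .
\end{equation}
We observe $X_n=Y_{n\Delta}$, $0\le n\le N$. The quantities $\Delta\le1$, $T=N\Delta\geq 2$ and $K\in\{1,\dots,N\}$ depend on $N$. Throughout, $\Delta\to0$ and $T\to\infty$.

By \cite{CKM}, $Y_t=Y_t^\dag+\zeta e^{-\lambda t}$, where $\zeta=y_0-Y_0^\dag$ and $Y^\dag$ is a stationary centered Gaussian process with covariance
$$R(t)=\int_\R e^{i\omega t}f(\omega)d\omega,\qquad f(\omega)=c_*\frac{|\omega|^{1-2H}}{\lambda^2+\omega^2},\qquad c_*=\frac{\sigma^2\Gamma(2H+1)\sin\pi H}{2\pi}.$$
Moreover, as $|t|\to\infty$,
\begin{equation}\label{eq:R}
R(t)=\sigma^2H(2H-1)\lambda^{-2}|t|^{2H-2}+O(|t|^{2H-4}).
\end{equation}
Write $\hat u(\omega)=\int e^{-i\omega t}u(t)dt$. We realize the process as $Y_t^\dag=\xi(\varphi(t-\cdot))$, where $\xi$ is a Gaussian white noise on the real space $\Hh=L^2(\R)$ and
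$$\hat\varphi(\omega)=\phi(\omega):=\sqrt{2\pi c_*}\,\frac{|\omega|^{1/2-H}}{\lambda+i\omega}.$$
Put
$$s=\partial_\lambda\log f=-\frac{2\lambda}{\lambda^2+\omega^2},\qquad\mu_2=\int f=\frac{\sigma^2\Gamma(2H+1)}{2\lambda^{2H}},\qquad\nu=\lambda^2\mu_2 .$$
We have
\begin{equation}\label{eq:id}
\omega^2f=c_*|\omega|^{1-2H}-\lambda^2f,\qquad\int fs=\partial_\lambda\mu_2,\qquad\int\omega^2fs=-\partial_\lambda\nu .
\end{equation}
Let $\B=[-\pi/\Delta,\pi/\Delta]$ and $[u](\omega)=\sum_{j\in\mathbb Z}u(\omega+2\pi j/\Delta)$. The sequence $X^\dag_n=Y^\dag_{n\Delta}$ has spectral density $[f]$ on $\B$, and there $f\le[f]\le f+C\Delta^{1+2H}$.

For a filter $\mathbf a=(a_0,\dots,a_k)$, set $(\mathbf aX)_n=\sum_ja_jX_{n+j}$ and $a(\omega)=\sum_ja_je^{ij\Delta\omega}$. Its normalized generalized quadratic variation is
$$V_{\mathbf a}=\frac1{N-k+1}\sum_{n=0}^{N-k}(\mathbf aX)_n^2 .$$
We impose no vanishing moments, so the empirical second moment $V_{(1)}$ is included. All variations with $k\le K$ are functions of
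$$S_N=(C_0,\dots,C_K;\ X_0,\dots,X_K;\ X_{N-K},\dots,X_N),\qquad C_k=\sum_{n=0}^{N-k}X_nX_{n+k}.$$
A \emph{$K$-lag estimator} is any Borel function of $S_N$. Let $\ell_N$ be the derivative in $\lambda$ of the log-density of the nondegenerate Gaussian vector $(X_1,\dots,X_N)$. The Fisher information of $S_N$ is
$$\I_N=\I_N(\lambda)=\Es\big(\Es(\ell_N\mid S_N)^2\big).$$
For a bounded or polynomial function $U$ of $S_N$, we have $\partial_\lambda\Es U=\Es U\ell_N$, and so
\begin{equation}\label{eq:CR}
(\partial_\lambda\Es U)^2\le\I_N\var U .
\end{equation}
Our lower estimates of $\I_N$ use only linear combinations of variations. Hence the asymptotics of $\I_N$ will also be those of the information in the variations themselves.

The constants $c,C>0$ may depend on $y_0,\sigma,H$, on a compact subset of $(0,\infty)$ containing $\lambda$, and on a bound for the time span of the filters when one is assumed. Accordingly, all limits below hold with the same proofs when the true drift is a sequence $\lambda_N\to\lambda$, estimators being centered at $\lambda_N$.

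\section{Estimation procedure}\label{sec:est}

\subsection{Limit theorems for the generalized quadratic variations}

Take two filters $\mathbf a,\mathbf a'$ of length $k+1$, depending on $N$, with $k\Delta$ bounded. Let
$$U=\tfrac14(V_{\mathbf a+\mathbf a'}-V_{\mathbf a-\mathbf a'}),\qquad g_N=\operatorname{Re}(a\overline{a'}).$$
Thus $U$ is the average of the products $(\mathbf aX)_n(\mathbf a'X)_n$. Let $\mathbf d_k=(-1,0,\dots,0,1)/(k\Delta)$ be the difference quotient at lag $k$.

\begin{lem}\label{lem:clt}
Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $\mathbf a=(1,0,\dots,0)$, $\sum|a'_j|\le C$, the functions $a'(\omega)$ converge pointwise, and $\sum a_j'=0$ if $H\geq\frac34$.
\item[(b)] $H>\frac34$ and $\mathbf a=\mathbf a'=\mathbf d_1$.
\end{itemize}
Then, with $g=\lim g_N$, we have $\partial_\lambda\Es U\to\int gfs$, $T\var U\to4\pi\int g^2f^2$ and
$$\sqrt T\Big(U-\int g_Nf\Big)\law\mathcal N\Big(0,4\pi\int g^2f^2\Big).$$
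Suppose instead that
\begin{itemize}
\item[(c)] $H=\frac34$, $U_0=V_{(1)}$, $U_1=V_{\mathbf d_k}$ and $\tau=k\Delta\to0$.
\end{itemize}
Then $\partial_\lambda\Es U_0\to\partial_\lambda\mu_2$, $\partial_\lambda\Es U_1\to-\partial_\lambda\nu$,
$$T\var U_0\sim\tfrac9{16}\sigma^4\lambda^{-4}\log T,\qquad T\var U_1\sim\tfrac9{16}\sigma^4\log(1/\tau),$$
and the correlation of $U_0$ and $U_1$ tends to $0$. Centered at their stationary means and divided by their standard deviations, they converge jointly to independent standard Gaussian variables.
\end{lem}

\begin{proof}
Let $U^\dag$ be the statistic computed from $X^\dag$, and let $N'=N-k+1$. In every case, the filters map $e^{-\lambda t}$ to a bounded multiple of itself, and their transfer functions are $O(1+|\omega|)$. So $T(U-U^\dag)$ is a combination, with bounded coefficients, of $\zeta^2$, $\zeta Z_{\mathbf a}$ and $\zeta Z_{\mathbf a'}$, where
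$$Z_{\mathbf a}=\Delta\sum_{0\le n<N'}e^{-\lambda n\Delta}(\mathbf aX^\dag)_n,\qquad\Es Z_{\mathbf a}^2\le C\int_\B\frac{|a|^2[f]}{1+\omega^2}\le C .$$
The same bounds hold for the derivatives in $\lambda$ with $\xi$ fixed, because $|\partial_\lambda\phi|\le C|\phi|$. Hence $U-U^\dag$ and its derivative are $O(1/T)$ in $L^2$, and it suffices to study $U^\dag$. Its mean is $\int g_Nf$. The claims on $\partial_\lambda\Es U$ follow by dominated convergence, since $(1+\omega^2)fs$ is integrable.

Let $\Phi_N(x)=\frac{\Delta}{2\pi N'}|\sum_{0\le n<N'}e^{in\Delta x}|^2$ be the Fej\'er kernel, and put
$$\mathcal F_N(u,v)=\iint_{\B^2}\Phi_N(x-y)u(x)v(y)\,dx\,dy .$$
Wick's formula gives
$$N'\Delta\var U^\dag=2\pi\mathcal F_N\big(|a|^2[f],|a'|^2[f]\big)+2\pi\mathcal F_N\big(a\overline{a'}[f],a\overline{a'}[f]\big).$$
For conjugate exponents $q,q'\in(1,\infty)$, the form $\mathcal F_N$ has norm at most $1$ on $L^q\times L^{q'}$. It converges to $\int uv$ for continuous $u,v$ with compact support. Therefore $\mathcal F_N(u_N,v_N)\to\int uv$ whenever $u_N\to u$ in $L^q$ and $v_N\to v$ in $L^{q'}$.

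Now $[f]1_\B\to f$ pointwise, and $[f]1_\B\le Cf^*$ with $f^*=f+(1+|\omega|)^{-1-2H}$. In case (a) with $H<\frac34$, we have $f^*\in L^2$. In case (a) with $H\geq\frac34$, we have $|a'|\le C\min(1,|\omega|)$, so that $|a'|f^*$ is dominated by a function in $L^1\cap L^\infty$, while $f^*\in L^q$ for some $q>1$. In case (b), $\omega^2f^*\in L^2$. Dominated convergence and the identity $|z|^2+\operatorname{Re}z^2=2(\operatorname{Re}z)^2$ give the limit variance in (a) and (b).

In case (c), let $r$ be the covariance function of the filtered process. Then
$$N'\Delta\var U^\dag=2\Delta\sum_{|j|<N'}(1-|j|/N')\,r(j\Delta)^2 .$$
For $U_0$ we have $r=R$, and \eqref{eq:R} applies. For $U_1$, \eqref{eq:id} shows that $r$ is the convolution of $\frac38\sigma^2|t|^{-1/2}-\lambda^2R(t)$ with the triangular probability density on $[-\tau,\tau]$. Using \eqref{eq:R} again,
$$r(t)=\begin{cases}O(\tau^{-1/2}),&|t|\le2\tau,\\ \frac38\sigma^2|t|^{-1/2}+O(1+\tau|t|^{-3/2}),&2\tau<|t|\le1,\\ O(|t|^{-5/2}),&|t|>1.\end{cases}$$
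This gives both variances. Wick's and Parseval's formulas give $T|\operatorname{cov}(U_0^\dag,U_1^\dag)|\le C\int_\B\omega^2[f]^2\le C$.

Finally, $U^\dag$ is a quadratic form in independent standard Gaussian variables. Its operator norm is at most $(\|\Sigma\|\,\|\Sigma'\|)^{1/2}/N'$, where $\Sigma,\Sigma'$ are the covariance matrices of the two filtered samples. For a filter bounded in $\ell^1$, \eqref{eq:R} gives $\|\Sigma\|/N'\le C\max(T^{-1},T^{2H-2})$. If $|a|^2[f]$ is bounded, then $\|\Sigma\|/N'\le C/T$. When $H\geq\frac34$, the second bound applies to $\mathbf d_k$ and to the filter $\mathbf a'$ of (a). So the operator norm is $o(T^{-1/2})$ in (a) and (b), and $O(T^{-1/2})$ in (c). After the stated normalizations it tends to $0$, also for linear combinations in (c). Diagonalization and Lyapunov's theorem complete the proof.
\end{proof}

The precision of a statistic with limit symbol $g$ is thus
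$$\mathcal R(g)=\frac{(\int gfs)^2}{4\pi\int g^2f^2},\qquad\mbox{with }\mathcal R(0)=0 .$$
Define
\begin{equation}\label{eq:gamma}
\gamma(H)=\begin{cases}\dfrac{(1-4H)\sin^2\pi H}{2H^2\cos2\pi H},&0<H<\frac34,\\[3mm]\dfrac{(5-4H)\sin^2\pi H}{2(1-H)^2\cos2\pi H},&\frac34<H<1,\end{cases}
\end{equation}
with $\gamma(\frac14)=8/\pi$ by continuity. The beta integral $\int_0^\infty x^p(1+x^2)^{-2}dx=\frac{\pi(1-p)}{4\cos(\pi p/2)}$, $-1<p<3$, gives
\begin{equation}\label{eq:Rg}
\mathcal R(1)=\frac1{\lambda\gamma(H)}\quad(H<\tfrac34),\qquad\mathcal R(\omega^2)=\frac1{\lambda\gamma(H)}\quad(H>\tfrac34).
\end{equation}
For $H=\frac34$ we shall use
\begin{equation}\label{eq:crit}
(\partial_\lambda\mu_2)^2=\frac{81\pi\sigma^4}{256\lambda^5},\qquad(\partial_\lambda\nu)^2=\frac{9\pi\sigma^4}{256\lambda},\qquad8\pi c_*^2=\frac{9\sigma^4}{16}.
\end{equation}

\subsection{Estimation of the drift for every Hurst exponent, with $H$ and $\sigma$ unknown}

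Let $\mathbf a=(1,-2,1)$ and $\mathbf a^2=(1,0,-2,0,1)$. Up to normalization, the estimators of \cite{BI} for this filter are
$$\widehat H=\frac12\log_2\frac{V_{\mathbf a^2}}{V_{\mathbf a}},\qquad\widehat\sigma^2=\frac{V_{\mathbf a}}{(4-4^{\widehat H})\Delta^{2\widehat H}},\qquad\widehat\lambda^{(0)}=\left(\frac{2V_{(1)}}{\widehat\sigma^2\Gamma(2\widehat H+1)}\right)^{-\frac1{2\widehat H}}.$$
Without drift, the mean squared increment would be $\sigma^2\Delta^{2H}$. Mean reversion lowers it by about $\nu\Delta^2$, and filters of order two cancel this correction. We therefore set
$$\widehat\nu=\widehat\sigma^2\Delta^{2\widehat H-2}-V_{\mathbf d_1},\qquad\widehat\lambda^{(1)}=\left(\frac{2\max(\widehat\nu,0)}{\widehat\sigma^2\Gamma(2\widehat H+1)}\right)^{\frac1{2-2\widehat H}}.$$
With $q_0=9/\log T$ and $q_1=1/\log(1/\Delta)$, define
$$\widehat\lambda_N=\begin{cases}\widehat\lambda^{(0)},&\widehat H<\frac34-N^{-1/4},\\ \widehat\lambda^{(1)},&\widehat H>\frac34+N^{-1/4},\\(q_0\widehat\lambda^{(0)}+q_1\widehat\lambda^{(1)})/(q_0+q_1),&\mbox{otherwise.}\end{cases}$$
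If $\widehat H\notin(0,1)$, set $\widehat\lambda_N=1$. This is a $4$-lag estimator.

\begin{thm}\label{thm:est}
Assume that $N\Delta^4\to0$. If $H\neq\frac34$, then
$$\sqrt T(\widehat\lambda_N-\lambda)\law\mathcal N(0,\lambda\gamma(H)).$$
If $H=\frac34$ and, in addition, $\log N=o(T)$, then
$$\sqrt{T(q_0+q_1)}\,(\widehat\lambda_N-\lambda)\law\mathcal N(0,16\lambda/\pi).$$
\end{thm}

\begin{proof}
By \eqref{eq:id} and the bound $\int\min(1,t^2\omega^2)f=O(t^{2H})$, as $t\downarrow0$,
\begin{equation}\label{eq:vario}
v(t):=\Es(Y^\dag_t-Y_0^\dag)^2=\sigma^2t^{2H}-\lambda^2\int\frac{2(1-\cos\omega t)}{\omega^2}f=\sigma^2t^{2H}-\nu t^2+O(t^{2H+2}).
\end{equation}
The stationary means of $V_{\mathbf a}$ and $V_{\mathbf a^2}$ are $4v(\Delta)-v(2\Delta)$ and $4v(2\Delta)-v(4\Delta)$, in which $\nu$ cancels. For both filters, $|a|^2[f]\le C\Delta^{1+2H}$. The filtered covariance matrices thus have norm $O(\Delta^{2H})$, and the stationary variations have variance $O(\Delta^{4H}/N)$. The filtered transient has Euclidean norm $O_p(\Delta^{3/2})$, while the filtered stationary sample has norm of order $\sqrt N\Delta^H$. Since $\Delta^2=o(N^{-1/2})$, it follows that $V_{\mathbf a}$ and $4^{-H}V_{\mathbf a^2}$ are both equal to
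$$(4-4^H)\sigma^2\Delta^{2H}\big(1+O_p(N^{-1/2})\big).$$
Hence $\widehat H-H=O_p(N^{-1/2})$,
$$\widehat\sigma^2\Delta^{2\widehat H}=\sigma^2\Delta^{2H}\big(1+O_p(N^{-1/2})\big),\qquad\widehat\sigma-\sigma=O_p\big(N^{-1/2}\log(1/\Delta)\big)=o_p(T^{-1/2}).$$
In particular, the line of the definition of $\widehat\lambda_N$ that corresponds to the true $H$ is selected with probability tending to one. By \eqref{eq:vario},
$$\widehat\nu-\nu=-\big(V_{\mathbf d_1}-\Delta^{-2}v(\Delta)\big)+O_p\big(\Delta^{2H-3/2}T^{-1/2}\big).$$
For $H\ne\frac34$, the result now follows from Lemma \ref{lem:clt}(a) or (b), the delta method, \eqref{eq:id} and \eqref{eq:Rg}.

For $H=\frac34$, the last remainder is $O_p(T^{-1/2})$, which is negligible compared with the standard deviation of $V_{\mathbf d_1}$. That standard deviation tends to $0$ because $\log(1/\Delta)\le\log N=o(T)$. By Lemma \ref{lem:clt}(c), \eqref{eq:crit} and the delta method, the variables $\sqrt{Tq_j}(\widehat\lambda^{(j)}-\lambda)$, $j=0,1$, converge jointly to independent $\mathcal N(0,16\lambda/\pi)$ variables. Taking the weighted mean ends the proof.
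\end{proof}

\begin{remark}
For $H<\frac34$ the limit law is that of \cite{BI,HN,HNZ}. To compare the constants, the factor $\Gamma(1-4H)$ printed in the preprint of \cite{BI} should be read as $\Gamma(3-4H)$, as in \cite{HN}. The new part of Theorem \ref{thm:est} is $H\geq\frac34$.
\end{remark}

\section{Lower bound for all $K$-lag estimators}\label{sec:low}

\subsection{Two auxiliary results}

Let $D$ and $\delta$ be the Malliavin derivative and the Skorokhod integral of $\xi$. For $F\in\mathbb D^{1,2}$ and $v\in\mathbb D^{1,2}(\Hh)$, we have (see \cite[Section 1.3]{nualart})
$$\Es F\delta(v)=\Es\langle DF,v\rangle,\qquad\Es\delta(v)^2\le\|v\|_{1,2}^2:=\Es|v|^2+\Es\|Dv\|_\HS^2 .$$
For a Hilbert-Schmidt operator $B$ on $\Hh$, put $B\xi=\sum_j\xi(e_j)Be_j$, where $(e_j)$ is an orthonormal basis. Then $\Es\delta(B\xi)^2=\frac12\|B+B^*\|^2_\HS$.

We also need a form of the noncommutative Khintchine inequality. If $Z$ is a centered Gaussian operator from $\R^d$ to a Hilbert space, and both $\|\Es Z^*Z\|$ and $\|\Es ZZ^*\|$ are at most $\alpha^2$, then
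\begin{equation}\label{eq:nck}
\Es\|Z\|\le C\alpha\sqrt{\log(2d)} .
\end{equation}
Indeed, for $q\geq2$ the expected Schatten $q$-norm of $Z$ is at most $C\sqrt q$ times the larger of the Schatten $q$-norms of $(\Es Z^*Z)^{1/2}$ and $(\Es ZZ^*)^{1/2}$ \cite[Section 9.8]{pisier}. Both are at most $\alpha d^{1/q}$, since $\Es Z^*Z$ and $\Es ZZ^*$ have the same trace, at most $\alpha^2d$. Take $q=2+\log d$.

The first lemma turns orthogonality in mean into almost sure orthogonality, at a cost that does not grow with the number of constraints.

\begin{lem}\label{lem:tangent}
There are absolute constants $c,C>0$ with the following property. Let $M_1,\dots,M_d$ be Hilbert-Schmidt operators on $\Hh$, orthonormal for the Hilbert-Schmidt product, and let $Q$ be a Hilbert-Schmidt operator orthogonal to all of them. Assume that
$$\Big\|\sum_kM_kM_k^*\Big\|\le\eta,\qquad\Big\|\sum_kM_k^*M_k\Big\|\le\eta,\qquad\eta\log^2(2d)\le c .$$
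Then there is $z\in\mathbb D^{1,2}(\Hh)$ such that $\langle z,M_k\xi\rangle=0$ almost surely for every $k$, and
$$\|z-Q\xi\|_{1,2}^2\le C\eta\|Q\|^2_\HS .$$
\end{lem}

\begin{proof}
For $x\in\R^d$, put $M_x=\sum x_kM_k$. Then $\|M_x\|_\HS=|x|$ and $\|M_x\|\le\sqrt\eta|x|$. Define $G:\R^d\to\Hh$ by $Gx=M_x\xi$. Let $A=G^*G$, so that $\Es A=\mathrm{Id}$, and let $L=\log(2d)$. We may assume $\eta\le1$.

We first show that $A$ is close to the identity. As $\Es GG^*=\sum M_kM_k^*$, \eqref{eq:nck} gives $\Es\|G\|\le C\sqrt L$. Define $G_2:\R^d\to\Hh^d$ by $G_2x=(M_x^*M_k\xi)_{k\le d}$. We have
$$\Es|G_2x|^2=\sum_k\|M_x^*M_k\|_\HS^2\le\eta|x|^2$$
and, for $y\in\Hh^d$,
$$\Es|G_2^*y|^2=\sum_l\Big|\sum_kM_k^*M_ly_k\Big|^2\le\eta\sum_{k,l}|M_ly_k|^2\le\eta^2|y|^2 .$$
Thus $\Es\|G_2\|\le C\sqrt{\eta L}$. Let $G'$ be an independent copy of $G$. The operators $G_\pm=(G\pm G')/\sqrt2$ are again independent copies, and $G^*G-G'^*G'=G_+^*G_-+G_-^*G_+$. By Jensen's inequality, $\Es\|A-\mathrm{Id}\|\le2\Es\|G^*G'\|$. Given $\xi$, the matrix $Z=G^*G'$ is centered Gaussian, with
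$$\Es(|Zx|^2\mid\xi)=|G_2x|^2,\qquad\Es(|Z^*x|^2\mid\xi)=\sum_l|M_l^*Gx|^2\le\eta|Gx|^2 .$$
A conditional application of \eqref{eq:nck} yields $\Es\|A-\mathrm{Id}\|\le C\sqrt\eta L\le\frac18$, if $c$ is small enough.

Let $\psi$ be the largest distance from $1$ of the $d$ singular values of $G$. Then $\psi\le\|A-\mathrm{Id}\|$. Also, $\psi$ is $\sqrt\eta$-Lipschitz under shifts of $\xi$ in $\Hh$, because $\|M_x\|\le\sqrt\eta|x|$. Gaussian concentration gives
\begin{equation}\label{eq:bad}
\Ps(\psi>1/4)\le e^{-1/(128\eta)} .
\end{equation}
Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Set
$$\chi=\chi_0(\psi),\qquad r=G^*Q\xi,\qquad x=A^{-1}r,\qquad z=\chi\,(Q\xi-Gx),$$
with $z=0$ where $\chi=0$. Then $G^*z=0$, as required. Since $\chi$ and $\chi A^{-1}$ are bounded Lipschitz functions of $A$, we have $z\in\mathbb D^{1,2}(\Hh)$.

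It remains to bound $Q\xi-z=(1-\chi)Q\xi+\chi Gx$. We have $|D\chi|\le C1_{\psi>1/4}$ and $\Es|Q\xi|^4\le3\|Q\|_\HS^4$. So \eqref{eq:bad} gives $\|(1-\chi)Q\xi\|^2_{1,2}\le C\eta\|Q\|_\HS^2$.

Each $r_k=\langle M_k\xi,Q\xi\rangle$ is centered, and $Dr_k=(M_k^*Q+Q^*M_k)\xi$. By the Poincar\'e inequality,
$$\Es|r|^2\le\Es\|Dr\|_\HS^2\le4\sum_k\|M_k^*Q\|_\HS^2\le4\eta\|Q\|_\HS^2 .$$
On $\{\psi\le\frac12\}$ we have $\|G\|\le\frac32$ and $\|A^{-1}\|\le4$. On this event, $D(Gx)=M_x+G\,Dx$, and differentiation of $Ax=r$ gives
$$(A\,Dx)_k=Dr_k-M_k^*Gx-M_x^*M_k\xi .$$
Here
$$\sum_k|M_k^*Gx|^2\le\eta|Gx|^2,\qquad\sum_k|M_x^*M_k\xi|^2=\|M_x^*G\|_\HS^2\le|x|^2\|G\|^2 .$$
Therefore $|Gx|^2+\|D(Gx)\|_\HS^2\le C(|r|^2+\|Dr\|^2_\HS)$ on this event, and $\|\chi Gx\|_{1,2}^2\le C\eta\|Q\|_\HS^2$.
\end{proof}

The \emph{spectrum} of a tempered function is the support of its distributional Fourier transform. A function with compact spectrum is real analytic. The second lemma is a weighted version of a classical inequality of Nikolskii type.

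\begin{lem}\label{lem:nik}
Let $w_0>0$, $p>\frac12$ and $j\geq0$. Let $g$ be a real function with spectrum in $[-w_0,w_0]$, and let $L\in[\pi,\infty]$. If $L<\infty$, assume that $g$ has period $2L$. Then, with $C$ depending only on $w_0,p,j$,
$$|g^{(j)}(\omega)|^2\le C(1+|\omega|)^{2p}\int_{1\le|x|\le L}g(x)^2|x|^{-2p}dx,\qquad\omega\in\R .$$
\end{lem}

\begin{proof}
Put $\|g\|_*=\sup|g(\omega)|(1+|\omega|)^{-p}$. We have $g=g*\theta$ for a Schwartz function $\theta$ depending only on $w_0$. Hence $\|g^{(j)}\|_*\le C\|g\|_*$ and, by the Cauchy-Schwarz inequality,
$$\|g\|_*^2\le C\int_\R g^2(1+|x|)^{-2p}dx\le C\int_{-L}^Lg^2(1+|x|)^{-2p}dx .$$
The last step uses periodicity and $2p>1$. If the lemma failed, there would be admissible pairs $(g_n,L_n)$ with $\|g_n\|_*=1$ for which the integral in the statement tends to $0$. Then $\liminf\int_{-1}^1g_n^2>0$. By Ascoli's theorem, a subsequence converges locally uniformly and as tempered distributions. Its limit is nonzero, has compact spectrum and vanishes on $[1,\pi]$. This contradicts analyticity.
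\end{proof}

We also fix an even Schwartz function $\Psi\geq0$ with spectrum in $[-1,1]$, $\int\Psi=1$ and $\Psi(0)>0$.

\subsection{A finite sample bound on the information}

Let $\mathcal P_K$ be the real span of the functions $\cos(k\Delta\omega)$, $0\le k\le K$. For $0<\varepsilon\le1$, put
$$\Omega=\{\omega:\varepsilon\le|\omega|\le\pi/\Delta\},\qquad i_N(\varepsilon)=\sup_{g\in\mathcal P_K\setminus\{0\}}\frac{(\int_\Omega gfs)^2}{4\pi\int_\Omega g^2f^2},\qquad\kappa=|H-\tfrac12| .$$

\begin{prop}\label{prop:main}
For every $K$, we have $\sqrt{\I_N}\le(\Es\ell_N^2)^{1/2}\le\sqrt{T/(2\lambda)}+C\sqrt{\log T}$.

Let $w_0<\infty$. There is a constant $C'$ such that, if $K\Delta\le w_0$, $T\varepsilon\geq C'$ and $T\varepsilon^{2\kappa}\geq C'\log^2(2K+2)$, then
\begin{equation}\label{eq:main}
\sqrt{\I_N}\le\sqrt{T\big(i_N(\varepsilon)+C\varepsilon+C\Delta^3\big)}+C\big(\sqrt{\log T}+\varepsilon^{-1/2}+\varepsilon^{-2\kappa}\big).
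\end{equation}
\end{prop}

\begin{proof}
We identify a function of $\omega$ with the corresponding Fourier multiplier. Let $\Pi_J$ be multiplication, in the time variable, by the indicator of an interval $J\subset[0,T]$, and let $\Pi=\Pi_{[0,T]}$. Writing the kernels in Fourier variables gives
\begin{align}
\|\Pi_J\alpha\|_\HS^2&=\frac{|J|}{2\pi}\int|\alpha|^2,\label{eq:hs}\\
\|\beta\Pi_J\alpha-\Pi_J\beta\alpha\|^2_\HS&\le\iint|\beta(x)-\beta(y)|^2|\alpha(y)|^2\min\big(T^2,|x-y|^{-2}\big)\,dx\,dy .\label{eq:comm}
\end{align}

\medskip\noindent\emph{Step 1: the score.}
Differentiating \eqref{eq:model} with $W^H$ fixed gives $\partial_\lambda Y_t=-\int_0^te^{-\lambda(t-u)}Y_udu$. On the other hand, for $v\in\Hh$,
\begin{equation}\label{eq:DY}
\langle DY_t,v\rangle=(\varphi*v)(t)-e^{-\lambda t}(\varphi*v)(0).
\end{equation}
Let $\beta_*=|\omega|^{H-1/2}/\sqrt{2\pi c_*}$, so that $\beta_*\phi=1/(\lambda+i\omega)$, and set
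$$v_*=-\beta_*(1_{[0,T]}Y)=-(\beta_*\Pi\phi)\xi-\zeta\,\beta_*(1_{[0,T]}e^{-\lambda\,\cdot}).$$
The last term is bounded in $\mathbb D^{1,2}(\Hh)$, because $\int|\omega|^{2H-1}(1+\omega^2)^{-1}<\infty$. For the first term, apply \eqref{eq:comm} with $\beta=\beta_*$ and $\alpha=\phi$. Leaving aside the factor $|\phi(y)|^2$, the integral in $x$ is at most $C|y|^{2H-2}$ by scaling. For $|y|\le1/T$ it is also at most $C(T^{2-2H}+T|y|^{2H-1})$. Integration against $|\phi(y)|^2$ gives
$$\|\beta_*\Pi\phi-\Pi(\lambda+i\omega)^{-1}\|_\HS^2\le C\log T .$$
In particular $v_*\in\mathbb D^{1,2}(\Hh)$.

Next, $-(\lambda+i\omega)^{-1}=s/2+m$, where $m$ is convolution with $-\frac12\operatorname{sgn}(t)e^{-\lambda|t|}$. The operator $\Pi m+(\Pi m)^*=\Pi m-m\Pi$ has a kernel bounded by $e^{-\lambda|t-t'|}$, which vanishes unless exactly one of $t,t'$ lies in $[0,T]$. Its Hilbert-Schmidt norm is therefore bounded. Hence
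\begin{equation}\label{eq:score}
\big\|\delta(v_*)-\tfrac12\delta((\Pi s)\xi)\big\|_{L^2}\le C\sqrt{\log T}.
\end{equation}
By \eqref{eq:DY}, $\langle DY_t,v_*\rangle=\partial_\lambda Y_t$ on $[0,T]$. For a smooth function $F$ of the sample with compact support, it follows that $\Es F\ell_N=\partial_\lambda\Es F=\Es F\delta(v_*)$. Thus
\begin{equation}\label{eq:cond}
\ell_N=\Es(\delta(v_*)\mid X_1,\dots,X_N).
\end{equation}
The first assertion follows from \eqref{eq:hs}, \eqref{eq:score} and $\int s^2=2\pi/\lambda$.

\medskip\noindent\emph{Step 2: a kernel with compact support.}
Choose $t_1\in\Delta\mathbb Z\cap[1,2]$, and let $n_1=\lceil1/(\varepsilon\Delta)\rceil$. Define a real function $b\in\Hh$ by $\hat b=P\,\hat b_0$, where
$$\hat b_0=(1+|\cdot|)^{-1/2-H}*\Psi,\qquad P(\omega)=\big(1-e^{(\lambda-i\omega)t_1}\big)\frac1{n_1}\sum_{j=1}^{n_1}(1-\cos j\Delta\omega).$$
The support of $b$ lies in $[-5/\varepsilon,5/\varepsilon]$. We have $\hat b_0\asymp(1+|\omega|)^{-1/2-H}$ and $|\hat b_0'|\le C\hat b_0$. The function $P$ has period $2\pi/\Delta$ and satisfies $|P'|\le C/\varepsilon$. On $\B$,
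$$|P(\omega)|\asymp\min(1,\omega^2/\varepsilon^2).$$
For the lower bound, note that the first factor of $P$ has modulus at least $e^\lambda-1$. For the second factor, use $1-\cos x\geq2x^2/\pi^2$ if $n_1\Delta|\omega|\le\pi$, and $\sum_j\cos j\Delta\omega\le\pi/(2\Delta|\omega|)$ otherwise.

Let $\beta=\hat b/\phi$ and $\rho(\omega)=\{\min(1,\max(|\omega|,\varepsilon))\}^{H-1/2}$. The preceding bounds give
\begin{equation}\label{eq:beta}
|\beta|\le C\rho\ \mbox{ on }\R,\qquad|\beta|\geq c\rho\ \mbox{ on }\Omega,\qquad|\beta'|\le C\rho/\varepsilon\ \mbox{ for }|\omega|\geq\varepsilon/2 .
\end{equation}
Also,
\begin{equation}\label{eq:rho}
\rho(x)/\rho(y)\le\min\big\{\varepsilon^{-\kappa},(1+|x-y|/\varepsilon)^\kappa\big\}.
\end{equation}
Finally, the periodic function $\mathcal W=[|\hat b|^2]\,[|\phi|^2]=2\pi|P|^2[\hat b_0^2][f]$ satisfies, on $\B$,
\begin{equation}\label{eq:W}
c\,|\omega|^{-2-4H}1_{|\omega|\geq1}\le\mathcal W(\omega)\le C\varepsilon^{-2\kappa}(1+|\omega|)^{-2-4H}.
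\end{equation}

\medskip\noindent\emph{Step 3: a direction along which $S_N$ is constant.}
Let $J=[t_0,T-t_0]$, where $t_0\in\Delta\mathbb Z$ and $w_0+6/\varepsilon\le t_0\le w_0+7/\varepsilon$. If $C'$ is large, then $|J|\geq T/2$. For $g\in\mathcal P_K$, define a finite rank operator $M_g$ by
\begin{equation}\label{eq:Mg}
\langle M_gx,y\rangle=\Delta\sum_{n\in\mathbb Z}(g\phi x)(n\Delta)\,(b*\Pi_Jy)(n\Delta)=\frac1{2\pi}\int_\B g\,[\phi\hat x]\,\overline{[\hat b\,\widehat{\Pi_Jy}]} .
\end{equation}
Thus $(M_g\xi)(t)=1_J(t)\Delta\sum_nb(n\Delta-t)(gY^\dag)(n\Delta)$. The variance of the last sum has period $\Delta$ in $t$, and $J$ consists of whole periods. Integrating over $J$ and using Parseval's formula, we find
\begin{equation}\label{eq:Mnorm}
\|M_g\|_\HS^2=\frac{|J|}{2\pi}\int_\B g^2\mathcal W .
\end{equation}
Choose a basis $g_0,\dots,g_K$ of $\mathcal P_K$ for which the operators $M_k=M_{g_k}$ are orthonormal. By \eqref{eq:W}, \eqref{eq:Mnorm} and Lemma \ref{lem:nik} with $p=1+2H$,
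$$\sum_kg_k(\omega)^2=\sup\{g(\omega)^2:\|M_g\|_\HS=1\}\le CT^{-1}(1+|\omega|)^{2+4H}.$$
The Cauchy-Schwarz inequality, applied to the two periodizations in \eqref{eq:Mg}, gives
$$|M_gx|^2\le\frac1{2\pi}\int_\R g^2\mathcal W|\hat x|^2,\qquad|M_g^*y|^2\le\frac1{2\pi}\int_\R g^2\mathcal W|\widehat{\Pi_Jy}|^2 .$$
So both $\|\sum M_k^*M_k\|$ and $\|\sum M_kM_k^*\|$ are at most
$$\sup_\B\ \mathcal W\sum_kg_k^2\le\eta:=C\varepsilon^{-2\kappa}/T .$$

Let $h$ be the component of $s1_\Omega$ orthogonal, in $L^2(\R)$, to the space $\{gf1_\Omega:g\in\mathcal P_K\}$. It is real, even and supported in $\Omega$. It satisfies $\int h^2\le\int s^2$ and
\begin{equation}\label{eq:sh}
\int(s-h)^2=4\pi i_N(\varepsilon)+\int_{\Omega^c}s^2\le4\pi i_N(\varepsilon)+C\varepsilon+C\Delta^3 .
\end{equation}
Put $Q=\frac12\Pi_J(h/\beta)$. Integrating over whole periods as for \eqref{eq:Mnorm}, we obtain
$$\langle Q,M_g\rangle_\HS=\Es\langle Q\xi,M_g\xi\rangle=\frac{|J|}{4\pi}\int_\R\overline{\hat b\,(h/\beta)}\,g\phi=\frac{|J|}2\int hgf=0 .$$
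For large $C'$, Lemma \ref{lem:tangent} applies with $d=K+1$. Let $z$ be the vector it provides, and set $v=\beta\Pi_Jz$ and $u=\varphi*v=b*\Pi_Jz$.

The function $u$ is supported in $(w_0,T-w_0)$. By \eqref{eq:DY}, $\langle DX_n,v\rangle=u(n\Delta)$, and this vanishes for $n\le K$ and for $n\geq N-K$. Because of the first factor of $P$, we can write $u=\tilde u-e^{\lambda t_1}\tilde u(\cdot-t_1)$ with $\tilde u$ compactly supported. Hence $\sum_nu(n\Delta)e^{-\lambda n\Delta}=0$, and the transient $\zeta e^{-\lambda t}$ drops out of the next sum. For $k\le K$ and $g=\cos(k\Delta\omega)$,
$$\langle DC_k,v\rangle=\sum_nu(n\Delta)(X_{n+k}+X_{n-k})=\frac2\Delta\langle M_g\xi,z\rangle=0 .$$
All coordinates of $S_N$ thus have zero derivative along $v$. It follows that $\Es F(S_N)\delta(v)=0$ for every smooth $F$ with compact support, that is, $\Es(\delta(v)\mid S_N)=0$. With \eqref{eq:cond}, this gives
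\begin{equation}\label{eq:key}
\sqrt{\I_N}\le\|\delta(v_*)-\delta(v)\|_{L^2}.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
By \eqref{eq:hs}, \eqref{eq:beta} and \eqref{eq:rho}, $\|\beta\|_\infty\|Q\|_\HS\le C\varepsilon^{-\kappa}\sqrt T$. Since $\Pi_JQ=Q$, Lemma \ref{lem:tangent} gives
$$\|v-\beta Q\xi\|_{1,2}\le C\|\beta\|_\infty\sqrt\eta\,\|Q\|_\HS\le C\varepsilon^{-2\kappa}.$$
For $y\in\Omega$, \eqref{eq:beta} and \eqref{eq:rho} bound $|\beta(x)/\beta(y)-1|$ by $C|x-y|/\varepsilon$ if $|x-y|\le\varepsilon/2$, and by $C(|x-y|/\varepsilon)^\kappa$ otherwise. As $2\kappa<1$, \eqref{eq:comm} yields $\|2\beta Q-\Pi_Jh\|^2_\HS\le C/\varepsilon$. By \eqref{eq:hs}, $\|(\Pi-\Pi_J)h\|_\HS^2\le C/\varepsilon$ as well. Hence
$$\big\|\delta(v)-\tfrac12\delta((\Pi h)\xi)\big\|_{L^2}\le C(\varepsilon^{-1/2}+\varepsilon^{-2\kappa}).$$
Finally, \eqref{eq:hs} shows that the second moment of $\frac12\delta((\Pi(s-h))\xi)$ is at most $\frac T{4\pi}\int(s-h)^2$. Combining this with \eqref{eq:score}, \eqref{eq:sh} and \eqref{eq:key} proves \eqref{eq:main}.
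\end{proof}

\subsection{The limit information and the optimal variance}

For $0\le w<\infty$, let $\mathcal E_w$ be the space of real even functions $g$ with spectrum in $[-w,w]$ and $gf\in L^2(\R)$. Set
$$I_w=\sup_{g\in\mathcal E_w}\mathcal R(g),\qquad I_\infty=\frac1{4\pi}\int s^2=\frac1{2\lambda}.$$

\begin{thm}\label{thm:info}
Let $H\in(0,1)$ and $K\Delta\to w\in[0,\infty]$. If $w<\infty$, assume that $\log K=O(T^{1/4})$. Then
$$\I_N/T\longrightarrow I_w .$$
Moreover:
\begin{itemize}
\item[(i)] If $H\ne\frac34$, then $I_0=1/(\lambda\gamma(H))$, with $\gamma$ given by \eqref{eq:gamma}.
\item[(ii)] If $H=\frac34$, then $I_0=0$, and for $w=0$,
$$\I_N\sim\frac{\pi T}{16\lambda}\left(\frac9{\log T}+\frac1{\log(1/(K\Delta))}\right).$$
\item[(iii)] If $H\neq\frac12$, then $0<I_w<I_\infty$ for $0<w<\infty$. There is $d_H\in(0,\infty)$, depending only on $H$, such that $1-I_w/I_\infty\sim d_H/(\lambda w)$ as $w\to\infty$.
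\end{itemize}
\end{thm}

\begin{proof}
\emph{The space $\mathcal E_0$.} Its elements are even polynomials. Square integrability of $gf$ at infinity excludes degrees above $2$, and allows degree $2$ only if $H>\frac34$. Square integrability at zero allows a constant term only if $H<\frac34$. Therefore
\begin{equation}\label{eq:E0}
\mathcal E_0=\R\cdot1\quad(H<\tfrac34),\qquad\mathcal E_0=\{0\}\quad(H=\tfrac34),\qquad\mathcal E_0=\R\cdot\omega^2\quad(H>\tfrac34).
\end{equation}
With \eqref{eq:Rg}, this gives the values of $I_0$. In particular, $I_w=I_\infty$ for all $w$ when $H=\frac12$.

\medskip\noindent\emph{Upper limit for $w<\infty$.} Take $\varepsilon=T^{-1/2}$. Since $\kappa<\frac12$, Proposition \ref{prop:main} applies for large $N$ and gives $\I_N/T\le i_N(\varepsilon)+o(1)$. Let $g_N$ attain $i_N(\varepsilon)$, with $\int_\Omega g_N^2f^2=1$. By Lemma \ref{lem:nik}, every subsequence has a further subsequence that converges locally uniformly and as tempered distributions. The limit $g$ has spectrum in $[-w,w]$. The functions $g_Nf1_\Omega$ have norm one and converge almost everywhere, so they converge weakly in $L^2$ to $gf$. Hence $g\in\mathcal E_w$, $\int g^2f^2\le1$, and along this subsequence $i_N(\varepsilon)\to(\int gfs)^2/(4\pi)\le I_w$.

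\medskip\noindent\emph{Lower limit for $w<\infty$.} For $w=0$, use \eqref{eq:CR}, \eqref{eq:E0} and Lemma \ref{lem:clt}. Let $w>0$ and $g\in\mathcal E_w$. For $0<\theta<1$, the function
$$g(\theta\omega)\,\Psi\big((1-\theta)w\omega/2\big)/\Psi(0)$$
belongs to $\mathcal E_w$ and has spectrum in $(-w,w)$. By Lemma \ref{lem:nik}, it is a Schwartz function. It tends to $g$ in $L^2(f^2d\omega)$ as $\theta\uparrow1$, because dilations act continuously on that space. So it suffices to consider $g(\omega)=\int\psi(t)\cos(\omega t)dt$, with $\psi$ even, smooth and compactly supported in $(-w,w)$.

Put $a_j'=2\Delta\psi(j\Delta)$ for $1\le j\le K$. If $H<\frac34$, put $a_0'=0$. If $H\geq\frac34$, put $a_0'=-\sum_{j\geq1}a_j'$, which tends to $-g(0)=0$. Lemma \ref{lem:clt}(a) and \eqref{eq:CR} give $\liminf\I_N/T\geq\mathcal R(g)$.

\medskip\noindent\emph{Proof of (iii).} Since $s<0$, the choice $g=\omega^2\Psi(w\omega)$ shows that $I_w>0$. By Lemma \ref{lem:nik} with $L=\infty$, the space $f\mathcal E_w$ is closed in $L^2$. The squared distance from $s$ to this space is $4\pi(I_\infty-I_w)$. It is positive, because $s/f$ is a multiple of $|\omega|^{2H-1}$, which is not analytic. The substitution $x=w\omega$ gives
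$$1-\frac{I_w}{I_\infty}=\frac2{\pi\lambda w}\ \inf_{g\in\mathcal E_1}\int\frac{(1-g(x)|x|^{1-2H})^2}{(1+x^2/(\lambda w)^2)^2}\,dx .$$
The infimum depends only on $H$ and $\lambda w$, and it is positive and nondecreasing in $\lambda w$. To see that it is bounded, take $g=\Psi*|\cdot|^{2H-1}-c\Psi$, with $c$ chosen so that $g(0)=0$. Then $1-g(x)|x|^{1-2H}$ is bounded near $0$ and is $O(1/|x|)$ at infinity. This proves (iii).

\medskip\noindent\emph{The case $w=\infty$.} The upper limit is the first assertion of Proposition \ref{prop:main}. The proof of the lower limit did not use the condition on $\log K$. Using shorter filters, we get $\liminf\I_N/T\geq I_{w'}$ for every finite $w'$, and $I_{w'}\to I_\infty$.

\medskip\noindent\emph{Proof of (ii).} Put $\tau=K\Delta$, and denote the claimed equivalent of $\I_N$ by $Tj_N$. Apply \eqref{eq:CR} to the best linear combination of $V_{(1)}$ and $V_{\mathbf d_K}$. Lemma \ref{lem:clt}(c) and \eqref{eq:crit} give $\I_N\geq(1+o(1))Tj_N$.

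For the converse, fix $\alpha\in(0,1)$ and take $\varepsilon=T^{-\alpha}$. Now $2\kappa=\frac12$, so Proposition \ref{prop:main} applies for large $N$ and yields
\begin{equation}\label{eq:critup}
\sqrt{\I_N/T}\le\sqrt{i_N(\varepsilon)}+o(\sqrt{j_N}).
\end{equation}
Let $g\in\mathcal P_K$ satisfy $\int_\Omega g^2f^2=1$. The function $\tilde g(x)=g(x/\tau)$ has spectrum in $[-1,1]$ and period $2\pi K$, and
$$\int_{1\le|x|\le\pi K}\tilde g^2|x|^{-5}dx=\tau^{-4}\int_{1/\tau\le|\omega|\le\pi/\Delta}g^2|\omega|^{-5}d\omega\le C\tau^{-4}.$$
Lemma \ref{lem:nik} gives $|\tilde g^{(4)}|\le C\tau^{-2}$ on $[-1,1]$. As $g$ is even, its Taylor polynomial $g^\circ=g(0)+g''(0)\omega^2/2$ satisfies $|g-g^\circ|\le C\tau^2\omega^4$ for $|\omega|\le1/\tau$.

Let $\Omega'=\{T^{-\alpha}\le|\omega|\le\tau^{-\alpha}\}$. Then
$$\int_{\Omega'}(g-g^\circ)^2f^2\le C\tau^{4-4\alpha},\qquad\int_{\Omega\setminus\Omega'}s^2\le C\tau^{3\alpha},$$
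and both bounds are $o(j_N)$. Let $s'$ be the projection of $s$ on the span of $f$ and $\omega^2f$ in $L^2(\Omega')$. It follows that
$$\sqrt{4\pi i_N(\varepsilon)}\le(1+o(1))\|s'\|_{L^2(\Omega')}+o(\sqrt{j_N}).$$
We have
$$\int_{\Omega'}f^2\sim2\alpha c_*^2\lambda^{-4}\log T,\qquad\int_{\Omega'}\omega^4f^2\sim2\alpha c_*^2\log(1/\tau),\qquad\int_\R\omega^2f^2<\infty .$$
So $f$ and $\omega^2f$ are asymptotically orthogonal in $L^2(\Omega')$. By \eqref{eq:id}, their scalar products with $s$ tend to $\partial_\lambda\mu_2$ and $-\partial_\lambda\nu$. Now \eqref{eq:crit} gives $\|s'\|_{L^2(\Omega')}^2\sim4\pi j_N/\alpha$. We insert this in \eqref{eq:critup} and let $\alpha\uparrow1$.
\end{proof}

We now translate Theorem \ref{thm:info} into bounds for estimators. Fix $(\lambda,\sigma,H)$ and write $\lambda_{N,u}=\lambda+u/\sqrt{\I_N}$. An estimator $\widetilde\lambda_N$ is called \emph{regular} if, under the drift $\lambda_{N,u}$, the variable $\sqrt{\I_N}(\widetilde\lambda_N-\lambda_{N,u})$ has a limit law that does not depend on $u\in\R$.

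\begin{thm}\label{thm:risk}
Under the assumptions of Theorem \ref{thm:info}, let $\widetilde\lambda_N$ be any sequence of $K$-lag estimators, which may use the true values of $H$ and $\sigma$. Then, for every $M>0$,
$$\liminf_{N\to\infty}\ \sup_{|u|\le M}\ \I_N\,\Es_{\lambda_{N,u}}(\widetilde\lambda_N-\lambda_{N,u})^2\geq\frac1{1+\pi^2/M^2}.$$
If $\widetilde\lambda_N$ is regular, its limit law has variance at least $1$.

Assume also that $K\geq4$ and $N\Delta^4\to0$. Then $\widehat\lambda_N$ is regular with limit law $\mathcal N(0,1)$ in each of the following cases:
\begin{itemize}
\item $H\ne\frac34$ and $K\Delta\to0$;
\item $H=\frac34$, $K$ is bounded and $\log N=o(T)$.
\end{itemize}
\end{thm}

\begin{proof}
Theorem \ref{thm:info} holds along convergent sequences of drifts. Hence $\I_N\to\infty$, and $\I_N(\lambda_{N,u})/\I_N\to1$ uniformly for $|u|\le M$. Put $Z_N=\sqrt{\I_N}(\widetilde\lambda_N-\lambda)$.

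For the first claim we follow the proof of the van Trees inequality \cite{GL}. We may truncate $Z_N$ to $[-M,M]$. Give $u$ the prior density $p(u)=M^{-1}\cos^2(\pi u/(2M))$ on this interval, whose Fisher information is $\pi^2/M^2$. Integration by parts in $u$ gives
$$1=\int\Es_{\lambda_{N,u}}\left[(Z_N-u)\left(\frac{\Es_{\lambda_{N,u}}(\ell_N\mid S_N)}{\sqrt{\I_N}}+\frac{p'(u)}{p(u)}\right)\right]p(u)\,du ,$$
where $\ell_N$ is the score at $\lambda_{N,u}$. The claim follows by the Cauchy-Schwarz inequality.

Next let $\widetilde\lambda_N$ be regular, with a limit $Z$ of finite variance, and let $\psi$ be truncation to $[-L,L]$. Apply \eqref{eq:CR} to $\psi(Z_N)$, integrate over $0\le u\le1$ and let $N\to\infty$. We obtain
$$\Es\psi(Z+1)-\Es\psi(Z)\le\int_0^1\sqrt{\var\psi(Z+u)}\,du\le\sqrt{\var Z}.$$
The left side tends to $1$ as $L\to\infty$. The last claim follows from Theorem \ref{thm:est}, applied along $\lambda_{N,u}$, and Theorem \ref{thm:info}(i) and (ii).
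\end{proof}

\begin{remark}
Formula \eqref{eq:E0} explains the exceptional value. In the limit, short filters offer only two useful statistics, the squared levels and the squared difference quotients. The first has variance of order $1/T$ only for $H<\frac34$, because of the low frequencies. The second has variance of order $1/T$ only for $H>\frac34$, because of the high frequencies. At $H=\frac34$, each misses by a logarithm.
\end{remark}

\begin{remark}
Composite likelihoods of the centered stationary Gaussian model, summed over the translates of tuples with lags at most $K$ as in \cite{BCC}, are functions of $S_N$. The lower bounds of Theorem \ref{thm:risk} therefore apply to them, for any choice of tuples and of weights for the tuples.
\end{remark}

\section{Numerical values}\label{sec:num}

Table \ref{tab} evaluates \eqref{eq:gamma}; no simulation is involved. The last row is the fraction $I_0/I_\infty=2/\gamma(H)$ of the information in the sample that short filters retain. It tends to $0$ on both sides of $H=\frac34$, and to $4/\pi^2$ as $H\to1$.

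\begin{table}[ht]\small\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|}
\hline
$H$&0.1&0.3&0.5&0.6&0.7&0.75&0.8&0.9&$\to1$\\
\hline\hline
$\gamma(H)$&3.54&2.35&2&2.17&3.89&$\infty$&25.16&8.26&4.93\\
\hline
$I_0/I_\infty$&0.56&0.85&1&0.92&0.51&0&0.08&0.24&0.41\\
\hline
\end{tabular}
\caption{Optimal limit variance at rate $\sqrt T$, divided by $\lambda$, and efficiency when $K\Delta\to0$.}\label{tab}
\end{table}

These are limits for fixed $H$, and they are not uniform near $\frac34$. For instance, the remainder in the expansion of $\widehat\nu$ has relative order $\Delta^{2H-3/2}$, which decreases slowly when $H$ is only slightly larger than $\frac34$.

\end{document}
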